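# A short proof of the weak convergence rate of recursive kernel conditional density estimators under independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(t|x)$ be the conditional density of a response $T$ given $X=x$, where $T$ is right-censored by a variable independent of $(X,T)$. We give a short, self-contained proof of the weak convergence theorem of Slaoui and Khardani (2020) for recursive kernel estimators of $f(t|x)$. We work under their assumptions: twice differentiable densities, regularly varying bandwidths and stepsizes, and a probability of non-censoring bounded away from zero. We also state three conditions that their proof uses tacitly, and show that none can be dropped. The covariate density must be bounded. For the normal limit, the censoring law must have no atom at $t$, and the variance scale must tend to zero. One recursion for cumulants gives the bias, the variance and the normality together. The Kaplan–Meier weights are controlled by two binomial expectations.

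*Mathematics Subject Classification.* 62G07, 62G20, 62L20, 62N01.

*Key words and phrases.* Censored data, conditional density, cumulants, Kaplan–Meier weights, stochastic approximation.

## 1. Introduction

This paper deals with the limit law of a recursive estimator of a conditional density from censored observations. Let $(X_i,T_i,C_i)_{i\ge1}$ be independent copies of a vector $(X,T,C)$ in $\mathbb R^d\times\mathbb R\times\mathbb R$. One observes only $X_i$, $Y_i=\min\{T_i,C_i\}$ and $\delta_i=\mathbb 1\{T_i\le C_i\}$. Let $F$ and $G$ be the distribution functions of $T$ and $C$, and put $\bar F=1-F$, $\bar G=1-G$ and $\tau_F=\sup\{y:F(y)<1\}$. The target is $f(t|x)=f(x,t)/f(x)$, the ratio of the densities of $(X,T)$ and of $X$, at a fixed point with $f(x)>0$.

For complete data, Mokkadem et al. (2009) found the limit law of kernel density estimators defined by stochastic approximation. Under censoring, Khardani and Semmar (2014) proved the asymptotic normality of a recursive conditional density estimator. Slaoui and Khardani (2020) allowed general stepsizes in the numerator and the denominator, and their Theorem 3.3 is the result considered here. Recently, Merai (2026) treated the conditional distribution function without censoring, through separate bias, variance and Lindeberg computations.

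The only proof of that theorem known to us is the original one. It combines a summation lemma with three cases, bias and variance expansions that depend on the bandwidth exponent, and a verification of Lyapunov's condition. It imports a limit theorem for the denominator from Mokkadem et al. (2009), and a uniform bound on the Kaplan–Meier estimator from Brunel and Comte (2005).

Our first aim is to replace all these ingredients by two elementary lemmas, both proved below. From the original proof we keep the comparison with an estimator that knows $G$, and the decomposition of the ratio.

The first lemma is a limit theorem for a linear recursion. In substance it is a special case of known results (Fabian, 1968; Renlund, 2011). The method of moments, and the fact about numerical sequences that we use, were brought to this subject by Chung (1954). With cumulants in place of moments, the proof takes a few lines.

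The second lemma bounds the mean error of a single Kaplan–Meier weight. The binomial structure of risk sets goes back to Kaplan and Meier (1958). Related inequalities were obtained by Mauro (1985) by combinatorial methods and by Yang (1992) by martingale methods. Our argument, which we have not seen used for these weights, is that a positive variable $R$ is close to $1$ whenever neither $\mathbb ER$ nor $\mathbb ER^{-1}$ is much above $1$. No uniform convergence is needed.

Our second aim is to make the hypotheses exact. The original proof relies on three unlisted conditions: a bounded covariate density and, for the normal limit, continuity of $G$ at $t$ and a vanishing variance scale. We state them as A7 and show that each is needed. That proof also uses a bounded support for the response kernel, which we do not require.

Section 2 defines the estimators and Section 3 states the theorem. Section 4 contains the proofs, and Section 5 concludes.

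## 2. Presentation of estimates

The modified Kaplan–Meier estimator of $\bar G$ (Lo et al., 1989), computed from the first $m$ observations, is
$$
\bar G_m(y)=\prod_{i:\,Y_{(i)}\le y}\Big(\frac{m-i+1}{m-i+2}\Big)^{1-\delta_{(i)}}. \tag{2.1}
$$
Here $Y_{(1)}\le\dots\le Y_{(m)}$ are the ordered observations, and $\delta_{(i)}$ is the indicator attached to $Y_{(i)}$. Under the assumptions below, ties occur almost surely only among censored observations, and their order does not affect (2.1).

Take kernels $K_0$ on $\mathbb R^d$ and $K_1$ on $\mathbb R$, bandwidths $(h_n)$, and stepsizes $(\beta_n)$ and $(\gamma_n)$. With $w_{n,k}=\beta_k\prod_{j=k+1}^n(1-\beta_j)$, set
$$
\widehat f_n(x,t)=\sum_{k=1}^n w_{n,k}\,\frac{\delta_k\,h_k^{-d-1}}{\bar G_{m(n,k)}(Y_k)}\,K_0\Big(\frac{x-X_k}{h_k}\Big)K_1\Big(\frac{t-Y_k}{h_k}\Big), \tag{2.2}
$$
where the $m(n,k)\ge k$ are nonrandom integers. Set also $\widehat f_0(x)=0$ and
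$$
\widehat f_n(x)=(1-\gamma_n)\widehat f_{n-1}(x)+\gamma_nh_n^{-d}K_0\Big(\frac{x-X_n}{h_n}\Big). \tag{2.3}
$$
The estimator is $\widehat f_n(t|x)=\widehat f_n(x,t)/\widehat f_n(x)$, with the value $0$ when $\widehat f_n(x)=0$.

*Remark 2.1.* Slaoui and Khardani define the numerator by a recursion, their (2.3), which corresponds to $m(n,k)=k$. They then work with a sum, their (2.5), which corresponds to $m(n,k)=n$. These estimators differ, and our proof covers both.

## 3. Assumptions and main results

We use the regularly varying sequences of Galambos and Seneta (1973).

**Definition 3.1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(\nu)$ if $n(1-v_{n-1}/v_n)\to\nu$.

Equivalently, $\log(v_n/v_{n-1})=(\nu+o(1))/n$. Hence the index $\nu$ adds under products and scales under powers, and $\log v_n/\log n\to\nu$. In particular, if two such sequences satisfy $v_n=O(v_n')$, the index of the first is at most that of the second.

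The hypotheses are as follows.

**A1:** The density of $(X,T)$ is bounded, and of class $C^2$ near $(x,t)$.

**A2:** $C$ is independent of $(X,T)$.

**A3:** The density of $X$ is of class $C^2$ near $x$.

**A4:** $K_0$ and $K_1$ are bounded, have integral $1$, and satisfy $\int|z|^2|K_i(z)|\,dz<\infty$. Moreover $\int_{\mathbb R}z_jK_0(z)\,dz_j=0$ for each $j$, and $\int_{\mathbb R}zK_1(z)\,dz=0$.

**A5:**

- (i) $(h_n)\in\mathcal{GS}(-a)$ with $0<a\le1$.
- (ii) $(\beta_n)\in\mathcal{GS}(-\beta)$ with $1/2<\beta\le1$.
- (iii) $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $1/2<\alpha\le1$, and $\gamma_nh_n/\beta_n\to0$.
- (iv) $\lim n\beta_n$ exists, possibly infinite, and exceeds $\min\{2a,(\beta-(d+1)a)/2\}$.
- (v) $\lim n\gamma_n$ exists, possibly infinite, and exceeds $\min\{2a,(\alpha-ad)/2\}$.

**A6:** $t<\tau_F<\infty$ and $\bar G(\tau_F)>0$.

**A7:** (i) The density of $X$ is bounded. (ii) $G$ is continuous at $t$. (iii) $\beta_nh_n^{-d-1}\to0$.

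*Discussion of the assumptions.*

- A1–A6 follow from the hypotheses of the original theorem. As in Mokkadem et al. (2009), the integral in $z_j$ in A4 is one-dimensional. By Fubini's theorem, the first moments and the mixed second moments of $K_0$ vanish.
- The original proof uses A7(i) through the results of Mokkadem et al. (2009), A7(ii) in its variance computation, and A7(iii) in the last line of the Lyapunov argument. Section 4.4 shows that none of them can be omitted.
- A7(i) is automatic for lifetimes $T\ge0$, since the density of $X$ is then at most $\tau_F\sup f(\cdot,\cdot)$. A7(iii) is automatic when $c>0$ in the theorem below.

Put $\epsilon_1=\lim(n\gamma_n)^{-1}$, $\epsilon_2=\lim(n\beta_n)^{-1}$, $\mu_j^2=\int z_j^2K_0(z)\,dz$, and
$$
S_1=\sum_{j=1}^d\mu_j^2\,\partial_{x_j}^2f(x,t),\qquad S_2=\partial_t^2f(x,t)\int z^2K_1(z)\,dz,\qquad S_3=\sum_{j=1}^d\mu_j^2\,\partial_{x_j}^2f(x),
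$$
$$
B=\frac{S_1+S_2}{1-2a\epsilon_2}-\frac{f(t|x)S_3}{1-2a\epsilon_1},\qquad \sigma^2=\frac{f(x,t)}{\bar G(t)}\int K_0^2\int K_1^2,\qquad E_2=\frac{\sigma^2}{2-(\beta-(d+1)a)\epsilon_2}.
$$
A normal law with variance $0$ is understood as a point mass.

**Theorem 3.2** (Weak pointwise convergence rate). *Assume A1–A6, A7(i) and $f(x)>0$.*

1. *If $\beta_n^{-1}h_n^{d+5}\to c\in[0,\infty)$ and A7(ii)–(iii) hold, then*
$$
\sqrt{\beta_n^{-1}h_n^{d+1}}\,\big(\widehat f_n(t|x)-f(t|x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(\frac{\sqrt c\,B}{2f(x)},\frac{E_2}{f^2(x)}\Big).
$$
2. *If $\beta_n^{-1}h_n^{d+5}\to\infty$, then*
$$
h_n^{-2}\big(\widehat f_n(t|x)-f(t|x)\big)\xrightarrow{\mathbb P}\frac{B}{2f(x)}.
$$

*Remark 3.3.* The original statement has $E_1^{1/2}$ in place of $B$, where $E_1=B^2$. This root must be taken with the sign of $B$. When $c=0$, the limiting mean is $0$ whether or not $B$ is defined. The proof shows that every denominator actually needed is positive.

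## 4. Proof

We begin by stating the two lemmas.

**Lemma 4.1.** *Let $(r_n)\in\mathcal{GS}(-\rho)$ with $\rho\ge0$. Let $\theta_n>0$ satisfy $\theta_n\to0$ and $\lim n\theta_n\in(\rho,\infty]$, and put $\lambda=1-\rho\lim(n\theta_n)^{-1}>0$. Suppose that*
$$
U_n=(1-\theta_n)U_{n-1}+\theta_nZ_n\qquad(n>n_0),
$$
*where $U_{n_0}$ is constant and the $Z_n$ are independent bounded variables. If, for real numbers $z,b,v$,*
$$
\frac{\mathbb EZ_n-z}{r_n}\to b,\qquad \frac{\theta_n\operatorname{Var}Z_n}{r_n^2}\to v,\qquad\frac{\theta_n\|Z_n\|_\infty}{r_n}\to0,
$$
*then $(U_n-z)/r_n\xrightarrow{\mathcal D}\mathcal N\big(b/\lambda,\,v/(2\lambda)\big)$.*

**Lemma 4.2.** *Assume A2, that $T$ has a density, and that $\bar G(\tau_F)>0$. For $1\le k\le m$, almost surely on $\{\delta_k=1\}$,*
$$
\mathbb E\Big[\Big|\frac{\bar G(T_k)}{\bar G_m(T_k)}-1\Big|\ \Big|\ X_k,T_k,C_k\Big]\le\Psi_m(T_k),\qquad \Psi_m(y)=\min\Big\{2,\ \frac1{\bar G(y)}\sqrt{\frac{2}{m\bar F(y)}}\Big\}.
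$$

Besides Slutsky's lemma, the only probabilistic limit theorem used to prove Theorem 3.2 is the method of moments: if all moments of a sequence converge to those of a normal law, the sequence converges in distribution to that law (Billingsley, 1995, Section 30).

### 4.1. Proof of Lemma 4.1

The error $e_n=(U_n-z)/r_n$ satisfies $e_n=\pi_ne_{n-1}+\xi_n$, where
$$
\pi_n=(1-\theta_n)\frac{r_{n-1}}{r_n}=1-(\lambda+o(1))\theta_n,\qquad \xi_n=\frac{\theta_n(Z_n-z)}{r_n}.
$$
Let $\kappa_j$ denote the $j$th cumulant, and put $b_1=b$, $b_2=v$ and $b_j=0$ for $j\ge3$. Then $\kappa_j(\xi_n)=(b_j+o(1))\theta_n$. For $j\le2$ this is the hypothesis. For $j\ge3$, $\kappa_j$ is a linear combination of products of central moments of total order $j$, so Hölder's inequality gives
$$
\kappa_j(\xi_n)=O\big(\mathbb E|\xi_n-\mathbb E\xi_n|^j\big)=O\big(\|\xi_n-\mathbb E\xi_n\|_\infty^{j-2}\operatorname{Var}\xi_n\big)=o(\theta_n).
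$$
Cumulants add over independent summands. Hence, for each fixed $j$,
$$
\kappa_j(e_n)=\pi_n^j\kappa_j(e_{n-1})+\kappa_j(\xi_n)=\pi_n^j\,\kappa_j(e_{n-1})+(1-\pi_n^j)\Big(\frac{b_j}{j\lambda}+o(1)\Big).
$$
For large $n$ this is a convex combination. The distance from $\kappa_j(e_n)$ to any given open interval containing $b_j/(j\lambda)$ is therefore eventually multiplied by at most $\pi_n^j$ at each step. Since $\sum\theta_n=\infty$, this distance tends to $0$.

Thus $\kappa_j(e_n)\to b_j/(j\lambda)$, which is the $j$th cumulant of $\mathcal N(b/\lambda,v/(2\lambda))$. Moments are polynomials in cumulants, so the method of moments applies. ∎

### 4.2. Proof of Lemma 4.2

If $N$ is binomial with parameters $M$ and $q>0$, the binomial theorem gives the classical formula (see Chao and Strawderman, 1972)
$$
\mathbb E\,\frac{M+1}{N+1}=\frac{1-(1-q)^{M+1}}q\le\frac1q. \tag{4.1}
$$

Fix the $k$th triple, with $T_k=y\le C_k$. After discarding a null set, we may assume that $y$ is not an atom of $G$, that $\bar F(y)>0$, and that $g:=\bar G(y)>0$. Let $i$ range over the other $m-1$ indices, and let $\mathbb E'$ denote expectation given all the $T_i$.

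List the $T_i$ smaller than $y$ as $y_1<\dots<y_{\ell-1}$, and put $y_0=-\infty$, $y_\ell=y$. For $1\le j\le\ell$, set
$$
M_j=\#\{i:T_i\ge y_j,\ C_i\ge y_{j-1}\},\qquad N_j=\#\{i:Y_i\ge y_j\},\qquad q_j=\mathbb P(C\ge y_j\mid C\ge y_{j-1}).
$$
Then $q_1\cdots q_\ell=g$. The interval $[y_{j-1},y_j)$ contains $M_j-N_j$ censored observations. They have consecutive ranks and are followed by exactly $N_j+1$ observations, the $k$th included. Their factors in (2.1) telescope, so that
$$
\bar G_m(y)=V_\ell,\qquad\text{where}\quad V_0=1,\quad V_j=V_{j-1}\frac{N_j+2}{M_j+2}.
$$

Condition further on all the $\min\{C_i,y_{j-1}\}$. Then $V_{j-1}$ and $M_j$ are known, and $N_j$ is binomial with parameters $M_j$ and $q_j$. Since $\frac{M_j+2}{N_j+2}\le\frac{M_j+1}{N_j+1}$, formula (4.1) and the binomial mean give
$$
\mathbb E'V_j^{-1}\le q_j^{-1}\,\mathbb E'V_{j-1}^{-1},\qquad \mathbb E'V_j=q_j\,\mathbb E'V_{j-1}+(1-q_j)\,\mathbb E'\frac{2V_{j-1}}{M_j+2}.
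$$
As $V_{j-1}\le1$ and $M_j\ge N_\ell$, the last expectation is at most $\zeta=\mathbb E'[2/(N_\ell+1)]$. Iterating,
$$
\mathbb E'V_\ell^{-1}\le1/g,\qquad \mathbb E'V_\ell\le g+(1-g)\zeta .
$$

Now average over the $T_i$. The count $N_\ell$ is binomial with parameters $m-1$ and $g\bar F(y)$, so $\mathbb E\zeta\le2/(mg\bar F(y))$ by (4.1). The ratio $R=g/\bar G_m(y)$ therefore satisfies
$$
\mathbb ER\le1,\qquad\mathbb ER^{-1}\le1+\frac2{mg^2\bar F(y)}.
$$
Hence $\mathbb E|R-1|\le2$, and by the Cauchy–Schwarz inequality
$$
(\mathbb E|R-1|)^2\le\mathbb ER\cdot\mathbb E\frac{(R-1)^2}{R}\le\mathbb ER+\mathbb ER^{-1}-2\le\frac2{mg^2\bar F(y)}.\qquad∎
$$

### 4.3. Proof of Theorem 3.2

*Step 1: the scale.* Let $s_n^2=\beta_nh_n^{-d-1}$. Take $r_n=s_n$ in Part 1 and $r_n=h_n^2$ in Part 2. In both cases $r_n\to0$, so $(r_n)\in\mathcal{GS}(-\rho)$ with $\rho\ge0$. Using A5(iii) for the last limit, we have
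$$
h_n^2/r_n\to c_1,\qquad s_n^2/r_n^2\to c_2,\qquad\gamma_nh_n^{-d}/r_n^2\to0, \tag{4.2}
$$
where $(c_1,c_2)=(\sqrt c,1)$ in Part 1 and $(1,0)$ in Part 2.

Comparing indices in (4.2) shows that $\rho$ is at most each of $2a$, $(\beta-(d+1)a)/2$ and $(\alpha-ad)/2$. By A5(iv)–(v), both $\lim n\beta_n$ and $\lim n\gamma_n$ exceed $\rho$. In particular $ns_n^2\to\infty$, so $n^{-1/2}=o(r_n)$.

*Step 2: known censoring law.* Put
$$
D_n=h_n^{-d}K_0\Big(\frac{x-X_n}{h_n}\Big),\qquad H_n=\frac{D_n}{h_n}K_1\Big(\frac{t-T_n}{h_n}\Big),\qquad Z_n=\frac{\delta_nH_n}{\bar G(T_n)}.
$$
The sum $\widetilde f_n=\sum_{k\le n}w_{n,k}Z_k$ satisfies $\widetilde f_n=(1-\beta_n)\widetilde f_{n-1}+\beta_nZ_n$. By A2, $\mathbb E[\delta_n|X_n,T_n]=\bar G(T_n)$ almost surely, so $\mathbb EZ_n=\mathbb EH_n$.

If a function $\varphi$ is bounded, and $C^2$ near $z$, then $|\varphi(z-u)-\varphi(z)+u\cdot\nabla\varphi(z)|/|u|^2$ is bounded over all $u\ne0$. For $K=K_0$ or $K=K_0\otimes K_1$, A4 and dominated convergence thus give
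$$
h^{-2}\Big(\int K(u)\varphi(z-hu)\,du-\varphi(z)\Big)\xrightarrow[h\to0]{}\frac12\sum_j\partial_j^2\varphi(z)\int u_j^2K(u)\,du.
$$
Applied to the two densities, this yields
$$
\mathbb EZ_n-f(x,t)=\tfrac12(S_1+S_2)h_n^2+o(h_n^2),\qquad\mathbb ED_n-f(x)=\tfrac12S_3h_n^2+o(h_n^2).
$$

Both $\mathbb E|Z_n|=\mathbb E|H_n|$ and $\mathbb E|D_n|$ are bounded, and $\bar G(T_n)\ge\bar G(\tau_F)>0$. Hence $\|Z_n\|_\infty$ and $\operatorname{Var}Z_n$ are $O(h_n^{-d-1})$, while $\|D_n\|_\infty$ and $\operatorname{Var}D_n$ are $O(h_n^{-d})$. In Part 1, A7(ii) and dominated convergence give, more precisely,
$$
h_n^{d+1}\operatorname{Var}Z_n=\iint_{t-h_nv\le\tau_F}K_0^2(u)K_1^2(v)\frac{f(x-h_nu,t-h_nv)}{\bar G(t-h_nv)}\,du\,dv+o(1)\to\sigma^2. \tag{4.3}
$$
By (4.2), $\beta_n\|Z_n\|_\infty/r_n$ and $\gamma_n\|D_n\|_\infty/r_n$ are $O(r_n)$, so they tend to $0$. Lemma 4.1 therefore applies to $\widetilde f_n$ and, with zero limiting variance, to (2.3):
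$$
\frac{\widetilde f_n-f(x,t)}{r_n}\xrightarrow{\mathcal D}\mathcal N\Big(\frac{c_1(S_1+S_2)}{2(1-\rho\epsilon_2)},\frac{c_2\sigma^2}{2(1-\rho\epsilon_2)}\Big),\qquad\frac{\widehat f_n(x)-f(x)}{r_n}\xrightarrow{\mathbb P}\frac{c_1S_3}{2(1-\rho\epsilon_1)}. \tag{4.4}
$$

*Step 3: estimated censoring law.* Since $Y_k=T_k$ when $\delta_k=1$, and $\Psi_m\le\Psi_k$ for $m\ge k$, Lemma 4.2 gives
$$
\mathbb E|\widehat f_n(x,t)-\widetilde f_n|\le u_n:=\sum_{k\le n}|w_{n,k}|\,\eta_k,\qquad\eta_k=\mathbb E\big[|H_k|\Psi_k(T_k)\big].
$$
Fix $t'\in(t,\tau_F)$. We have $\Psi_k=O(k^{-1/2})$ uniformly on $(-\infty,t']$, and $\Psi_k\le2$ elsewhere. As the joint density is bounded and $\int v^2|K_1(v)|\,dv<\infty$,
$$
\eta_k=O(k^{-1/2})+O\Big(\int_{|v|>(t'-t)/h_k}|K_1(v)|\,dv\Big)=O(k^{-1/2})+o(h_k^2)=o(r_k).
$$
For large $n$, $u_n=(1-\beta_n)u_{n-1}+\beta_n\eta_n$. Lemma 4.1, with these nonrandom inputs and $z=b=v=0$, gives $u_n=o(r_n)$. So (4.4) also holds with $\widehat f_n(x,t)$ in place of $\widetilde f_n$.

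*Step 4: the ratio.* By (4.4), $\widehat f_n(x)\to f(x)>0$ in probability. Whenever $\widehat f_n(x)\neq0$,
$$
\frac{\widehat f_n(t|x)-f(t|x)}{r_n}=\frac1{\widehat f_n(x)}\Big[\frac{\widehat f_n(x,t)-f(x,t)}{r_n}-f(t|x)\frac{\widehat f_n(x)-f(x)}{r_n}\Big].
$$
If $c_1>0$, then $r_n$ and $h_n^2$ have the same order, so $\rho=2a$. In Part 1, $r_n=s_n$, so $2\rho=\beta-(d+1)a$. With these values, (4.4) and Slutsky's lemma give both parts of the theorem. ∎

### 4.4. Assumption A7 cannot be omitted

The following examples are not part of the proof. In each, $d=1$ and $\beta_n=\gamma_n=1/n$, and exactly one part of A7 fails.

*Without A7(i).* Let $h_n=n^{-a}$ with $0<a<1/2$, a range that meets both parts of the theorem. Put $n_j=\lceil4^{j/a}\rceil$. The points $j/h_k$, for $j\ge1$ and $k\le n_j$, form a locally finite set. A sum of sufficiently narrow bumps gives an even continuous kernel $K_0\ge0$ that satisfies A4 and is at least $1$ at these points. Choose disjoint intervals $J_j$ around the integers $j$ such that $K_0(u/h_k)\ge1/2$ for $u\in J_j$ and $k\le n_j$.

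Let $X$ have a smooth positive density $\phi$ with $\mathbb P(X\in J_j)\ge2^{-j-1}$. Let $C=2$ and $T=1-(1+\phi(X))W$, where $W$ is independent of $X$ and has a smooth density on $\mathbb R$ that is positive exactly on $(0,1)$. The joint density is smooth and bounded, $\tau_F=1$, and $f(0,\frac12)>0$. However,
$$
\widehat f_{n_j}(0)\ge\frac1{2n_j}\sum_{k\le n_j}k^a\,\mathbb 1\{X_k\in J_j\}\xrightarrow{\mathbb P}\infty,
$$
because the mean of the right side tends to infinity and its variance to zero. The numerator is still consistent, since its treatment did not use A7(i). So $\widehat f_{n_j}(\frac12|0)\to0$ in probability, and the estimator is inconsistent.

*Without A7(ii).* Let $h_n=n^{-1/4}$, let $K_1$ be even, and suppose that $f(x,t)>0$ and that $G$ jumps at $t$. In the limit (4.3), $1/\bar G(t)$ is replaced by the average of $1/\bar G(t)$ and $1/\bar G(t-)$. The rest of the proof is unchanged, so the limiting variance differs from the stated one.

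*Without A7(iii).* Take $h_n=n^{-3/4}$, compactly supported kernels, a constant $C>\tau_F$, and $f(x,t)>0$. Then $c=0$ and $E_2>0$. The $k$th term of (2.2) is nonzero with probability $O(k^{-3/2})$, so $\widehat f_n(x,t)\to0$ almost surely by the Borel–Cantelli lemma. The denominator has mean tending to $f(x)$ and variance $O(n^{-1/4})$. The normalizing factor is $n^{-1/4}$, so the normalized error tends to $0$ in probability, and not to a nondegenerate normal law.

## 5. Conclusion

Under A1–A7, the weak convergence theorem of Slaoui and Khardani follows from a recursion for cumulants and a binomial computation. The recursion handles the numerator, the denominator and the accumulated Kaplan–Meier error, in all bandwidth regimes at once. The binomial computation treats one weight at a time, so it covers both definitions of the numerator, as well as kernels of unbounded support such as the Gaussian. The expansions of the mean, the variance and the mean squared error of the ratio, stated separately in the original paper, are neither used nor claimed here.
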